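# The Price of a Sync-graph Window: Worst-case Stable Learning Rates for Semi-Decentralized Pipeline Training

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Semi-decentralized training, as in SDPipe, runs $M$-stage pipelines with stale gradients and averages their replicas in temporary groups. Any $P$ consecutive groups must connect all replicas. This rule was introduced to spread model updates. We ask how well it protects training from gradient staleness.

We consider plain SGD with weight stashing on $L$-smooth convex losses with a common minimizer. Write $1/(LM\Gamma)$ for the critical learning rate over all admissible schedules and all numbers of replicas. For All-Reduce, $\Gamma$ is of constant order. We prove that $\Gamma=O(2^P)$ always, and that this is tight for sufficiently deep pipelines. When $\ln\ln M\ll\ln P\ll\ln M$, we prove that $\ln\Gamma\sim\sqrt{2\ln M\ln P}$. When $P\ge2M$, we have $\Gamma=\Theta(M)$. All our divergent runs use the single loss $Lx^2/2$, equal initial replicas and no noise.

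## 1 INTRODUCTION

Large models are often trained by splitting them into $M$ pipeline stages and replicating the pipeline $N$ times. Under the one-forward-one-backward (1F1B) schedule [2], a gradient is applied up to $M-1$ updates after its weights were read. If the replicas synchronize by All-Reduce, this staleness limits the learning rate to order $1/(LM)$.

All-Reduce waits for every straggler. Miao et al. [1] therefore proposed SDPipe, whose scheduler averages whichever workers are ready. Its safeguard is the *sync-graph principle*: the last $P$ groups of a stage must always form a connected graph on the workers of that stage.

Staleness and group averaging interact, because averaging moves a worker's weights while its pending gradients stay behind. A suitable sequence of averages can nearly *exchange* the weights of two sets of workers, as a countercurrent exchanger does with temperatures. Each set then applies the gradients meant for the other, which drives them further apart. This raises a question: **how much learning rate does a window of $P$ groups protect, regardless of the cluster size?**

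We answer it for smooth convex losses with a common minimizer. The critical value of $\gamma L$, where $\gamma$ is the learning rate, is as follows.

| Regime | Critical $\gamma L$ |
|---|---|
| $\log_2M\ge P^2/2+CP\log_2P$, for an absolute constant $C$ | $\Theta(2^{-P}/M)$ |
| $\ln\ln M\ll\ln P\ll\ln M$ | $M^{-1}\exp\big(-(1+o(1))\sqrt{2\ln M\ln P}\big)$ |
| $P\ge2M$ | $\Theta(1/M^2)$ |

Our key observation is that the sync-graph principle acts as a *space bound*. Every worker belongs to one of the last $P$ groups, so a stage holds at most $P$ distinct models. Stability then depends on how efficiently hot and cold water can be exchanged with $P$ cups in limited time. We bound this efficiency from above, and match the bound in the regimes listed with explicit schedules.

## 2 BACKGROUND & RELATED WORK

### 2.1 Stale Gradients in Pipelines

Levin and May [3] proved that all roots of $z^M-z^{M-1}+a$ lie in the open unit disk exactly when $0<a<2\sin\frac{\pi}{4M-2}$. Learning rates inversely proportional to the delay also suffice for general delayed SGD [4, 5]. Ilin and Richtárik [6] analyze a randomized abstraction of PipeDream. These results concern stale updates to one copy of the model.

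### 2.2 Decentralized Training Schemes

The convergence theorem of SDPipe has a learning-rate condition that deteriorates exponentially in $NP$. AsyncMesh [7] combines asynchronous pipelines with sparse averaging and studies consensus in expectation. The analyses of AD-PSGD [8] and of asynchronous SGD on graphs [9] allow stale gradients, but depend on a mixing rate. Under the sync-graph principle that rate can tend to zero with $N$, even for $P=2$: alternate two halves that share one worker.

These works cover gradient noise and nonconvex losses, which we do not. Our bounds involve neither $N$ nor a mixing rate, and come with matching divergent runs. To our knowledge, the dependence of the stability threshold on $P$ has not been studied before.

### 2.3 Iterated Averaging and Pebbling

It is known that many partial equilibrations can nearly exchange two temperatures [10, 11]. Kirchheim, Kopecká and Müller [12] study inequalities between displacement and lost energy for products of projections, with constants depending on the number of subspaces and the dimension. Both are unbounded in our setting.

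Our recursive schedule borrows its shape from Bennett's reversible pebbling [13]. Our induction on the number of values resembles the space bound of Li and Vitányi [14], and exponentials of $\sqrt{\log}$ appear in Knill's analysis of that game [15]. The function $u_t$ below is the classical one-dimensional potential [16].

## 3 STABILITY UNDER THE SYNC-GRAPH PRINCIPLE

Throughout, $M,P\ge2$, and $c,C$ denote positive absolute constants that may change between occurrences.

### 3.1 Training Model

**Local Computation.** Worker $(j,i)$ holds stage $j$ of pipeline $i$. Its successive weight versions are $x^j_{i,n}$, with the common initial value $x^j_{i,n}=x_0^j$ for $n\le0$. Write $x_{i,n}=(x^j_{i,n})_{j=1}^M$. We use 1F1B with PipeDream's weight stashing [2]. Thus mini-batch $n\ge0$ of pipeline $i$, with loss $f_{i,n}$, is evaluated at $w_{i,n}$ and produces the update $e_{i,n}$, where
$$w_{i,n}=(x^j_{i,n-M+j})_{j=1}^M,\qquad e_{i,n}=\gamma\nabla f_{i,n}(w_{i,n}).$$

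**Model Synchronization.** Each stage executes its own sequence of nonempty groups. A group member with current version $n$ forms $x^j_{i,n}-e^j_{i,n}$. All members adopt the mean of these vectors as their next version. A *run* is a finite execution in which all stages of any one pipeline finish the same number of mini-batches.

**Assumption 1 (Sync-graph connectivity [1]).** *At each stage, the cliques on any $P$ consecutive groups form a connected graph on all $N$ workers.*

As in SDPipe's validation rule, the window counts individual groups.

**Assumption 2.** *All $f_{i,n}$ are convex and $L$-smooth and have a common minimizer. We normalize the minimizer and the minimum values to zero.*

Call $a>0$ *safe* if there is a finite $A$ such that every run satisfying these assumptions with $\gamma L=a$, for any $N$ and in any dimension, obeys
$$\gamma\sum_{i,n}f_{i,n}(w_{i,n})\le AN\|x_0\|^2 .$$
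An $L$-smooth function is $L'$-smooth for all $L'>L$, so the safe values form an interval starting at zero. We write its supremum as $1/(M\Gamma)$, with $\Gamma=\Gamma(M,P)$.

### 3.2 Stability Guarantee and Its Tightness

**Theorem 1 (Stability).** *Let*
$$\Lambda=\min\Big\{\frac M2,\ \ C2^P,\ \ CP^{11}\exp\sqrt{2\ln(MP)\ln(16P)}\Big\}.$$
*Under Assumptions 1 and 2, every run with $\gamma LM\Lambda<1$ satisfies*
$$\sum_{i,n}f_{i,n}(w_{i,n})\le\frac{N\|x_0\|^2}{2\gamma(1-\gamma LM\Lambda)}.$$
*In particular, $\Gamma\le\Lambda$.*

**Theorem 2 (Divergence).** *The following bounds hold, and are witnessed by runs on the loss $Lx^2/2$ in one coordinate of the first stage.*

1. *Always, $\Gamma\ge1/\pi$.*
2. *If $P\ge2M$, then $\Gamma\ge2M/\pi^2$.*
3. *If integers $k\ge1$ and $b\ge2$ satisfy $k(b-1)+3\le P$ and $M\ge P(Ck)^{3k}b^{k(k+5)/2}$, then $\Gamma\ge cb^k$.*

The proofs are in Sections 4 and 5. Together the theorems give the three regimes.

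**Corollary 3.**

1. *If $\log_2M\ge P^2/2+CP\log_2P$, then $\Gamma=\Theta(2^P)$.*
2. *If $M\to\infty$ with $\ln\ln M=o(\ln P)$ and $\ln P=o(\ln M)$, then $\ln\Gamma\sim\sqrt{2\ln M\ln P}$.*
3. *If $P\ge2M$, then $2M/\pi^2\le\Gamma\le M/2$.*

*Proof.* Theorem 1 gives all upper bounds, and Theorem 2(2) completes part 3. For part 1, take $b=2$ and $k=P-3$, or use Theorem 2(1) if $P\le3$.

For part 2, fix $\delta\in(0,1)$ and take
$$k=\big\lfloor(1-\delta)\sqrt{2\ln M/\ln P}\big\rfloor,\qquad b=1+\lfloor(P-3)/k\rfloor .$$
Then $k\to\infty$, $\ln k=o(\ln P)$ and $\ln b\sim\ln P$. The depth required by Theorem 2(3) has logarithm $((1-\delta)^2+o(1))\ln M$, so that theorem applies. It gives $\ln\Gamma\ge(1-\delta-o(1))\sqrt{2\ln M\ln P}$. ∎

A fixed window therefore preserves the All-Reduce order $1/(LM)$ on clusters of any size. In sufficiently deep pipelines, the constant is exponentially small in the window.

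## 4 PROOF OF STABILITY

### 4.1 Energy Balance

With sums over all mini-batches of a run, put
$$D=\sum\|x_{i,n+1}-x_{i,n}\|^2,\qquad V=\sum\|x_{i,n+1}-w_{i,n}\|^2,$$
$$E=\sum\|e_{i,n}\|^2,\qquad F=\sum\langle e_{i,n},w_{i,n}\rangle .$$
The members of a group share their new version, and their vectors $x^j_{i,n+1}-x^j_{i,n}+e^j_{i,n}$ sum to zero. Hence
$$\sum\langle x_{i,n+1},\,x_{i,n+1}-x_{i,n}+e_{i,n}\rangle=0 .$$
Using $2\langle u,u-v\rangle=\|u\|^2-\|v\|^2+\|u-v\|^2$, telescoping, and applying Cauchy–Schwarz gives
$$F\le\tfrac12N\|x_0\|^2-\tfrac12D+\sqrt{VE}. \tag{1}$$

Convexity gives $\gamma\sum f_{i,n}(w_{i,n})\le F$, and co-coercivity of the gradients gives $E\le\gamma LF$. Theorem 1 therefore follows from
$$\sqrt{VE}\le\tfrac12D+M\Lambda E. \tag{2}$$
Each block of $x_{i,n+1}-w_{i,n}$ is a sum of at most $M$ consecutive increments, so $V\le M^2D$. This proves (2) with $M/2$ in place of $\Lambda$. The other two bounds use the window.

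### 4.2 Averaging with Few Distinct Values

An *averaging process* is a finite sequence $X(0),X(1),\ldots$ in $\mathbb R^N$ in which step $t$, from time $t-1$ to time $t$, replaces the entries of one group by their mean. Each step is an orthogonal projection, so the total loss of squared norm is
$$\mathcal D=\sum_t\|X(t)-X(t-1)\|^2 .$$
Define
$$u_t(\theta)=\sum_i\big(|X_i(t-1)-\theta|-|X_i(t)-\theta|\big).$$
This function has compact support and is nonnegative by Jensen's inequality. On a bounded interval, any $\psi\in C^2$ differs from $\frac12\int\psi''(\theta)|x-\theta|\,d\theta$ by an affine function. Averaging preserves the sum of the entries, so
$$\sum_i\big[\psi(X_i(t-1))-\psi(X_i(t))\big]=\tfrac12\int\psi''u_t,\qquad\text{and hence}\qquad\sum_t\int u_t=\mathcal D. \tag{3}$$

**Trips.** A *trip* is a triple $(i,[s,t],J)$, where $J$ is a nonempty open interval lying between $X_i(s)$ and $X_i(t)$. Its *duration* is $t-s$. Its *crowding* is the largest number of distinct entries of $X$ in $J$ at any one time in $[s,t]$. A family of trips is *disjoint* if the rectangles $(s,t)\times J$ of each worker are pairwise disjoint.

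Let $K(p,T)$ be the least constant such that
$$\sum|J|^2\le K(p,T)\,\mathcal D$$
for every $N$, every averaging process, and every finite disjoint family with crowding at most $p$ and duration at most $T$. Put $K(p)=\sup_TK(p,T)$.

The steps of a trip cover $J$. For a given step of a given worker, different trips use disjoint parts of the distance moved. Cauchy–Schwarz therefore gives $K(p,T)\le T$.

For a nonempty open interval $I\subseteq J$, the *subtrip on $I$* uses a shortest $[s',t']\subseteq[s,t]$ for which $(i,[s',t'],I)$ is a trip. By minimality, $X_i\in I$ at the times $s'+1,\ldots,t'-1$. We call these times its *stay*. Passing to subtrips on disjoint subintervals keeps a family disjoint. Subtrips of crowding zero have duration one, so $K(0)\le1$.

**Proposition 4.** *For $p,T\ge1$,*
$$K(p)\le C2^p,\qquad K(p,T)\le Cp^{11}\exp\sqrt{2\ln T\ln(16p)} .$$

The proof splits a trip at places that remain occupied while it lasts. If there are no such places, every part of the interval must be emptied at some time, and this costs energy.

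### 4.3 The Cost of Emptying an Interval

An open interval $J$ is *$(p,\lambda)$-cleared* during a time interval $\tau$ if:

- at each time of $\tau$, it contains at most $p$ distinct entries;
- each of its open subintervals of length $\lambda$ contains no entry at some time of $\tau$.

Let $A_t(J,\lambda)$ be the set of $\theta\in J$ that have a *witness*: an entry of $X(t-1)$ or $X(t)$ that lies in $J$ at a distance in $[\lambda/(8p),\lambda]$ from $\theta$.

**Lemma 5.** *Let $J$ be $(p,\lambda)$-cleared during $\tau$. Suppose that at some time $t_0\in\tau$, there are $m$ workers at distance at least $\lambda$ from the complement of $J$. Then*
$$m\lambda^2\le Cp^3\sum_{\text{steps }t\text{ of }\tau}\ \int_{A_t(J,\lambda)}u_t .$$

*Proof.* Put $\eta=\lambda/(4p)$. Split the entries in $J$ at time $t_0$ into clusters by cutting at every gap of length at least $4\eta$. Consider a cluster containing $m'>0$ of the $m$ workers, with convex hull $H$.

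The open $2\eta$-neighborhood $H^+$ of $H$ has length at most $\lambda$. It therefore lies in $J$ and is empty at some time $t_1\in\tau$. At time $t_0$ it contains only its own cluster, and the sets $H^+$ of different clusters are disjoint.

Let $z$ be the center of $H$ and put $\rho=(|H|+\eta)/2$. Choose a $C^2$ cutoff $0\le\chi\le1$ that equals one within distance $\eta$ of $H$ and vanishes outside $H^+$, with $|\chi'|\le C/\eta$ and $|\chi''|\le C/\eta^2$. Set
$$\psi_\pm(x)=\chi(x)\big(\rho\pm(x-z)\big),\qquad\Psi_\pm(t)=\sum_i\psi_\pm(X_i(t)).$$
Both sums are at least $m'\eta/2$ at $t_0$ and vanish at $t_1$. Also $|\psi_\pm''|\le C\lambda/\eta^2$, and $\psi''_\pm$ vanishes outside the collar
$$U=\{\theta\in H^+:|\theta-z|\ge\rho+\eta/2\}.$$

Move in time from $t_0$ toward $t_1$, and stop when one of the two sums first becomes nonpositive. By (3), the steps traversed satisfy
$$m'\eta/2\le C\lambda\eta^{-2}\sum_t\int_Uu_t .$$
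Each such step has an endpoint at which both sums are positive. At that time $H^+$ contains an entry above $z-\rho$ and an entry below $z+\rho$. The first is a witness for the left part of $U$, and the second for the right part. Thus $U\subseteq A_t(J,\lambda)$. Rearranging and summing over clusters proves the lemma. ∎

The witnesses prevent the same energy from being charged at too many scales. Fix $p,r\ge1$. Call a subtrip on $I$ *exposed* if its stay is nonempty and it is equipped with a *scale* $\lambda\in2^{\mathbb Z}$ and a *host* time interval $\tau$, containing its own, such that:

- $I$ has endpoints in $\lambda\mathbb Z$ and $|I|\le2r\lambda$;
- the open $\lambda$-neighborhood $J$ of $I$ is $(p,\lambda)$-cleared during $\tau$.

**Lemma 6.** *Consider a finite disjoint family of exposed subtrips. Suppose that in every subfamily with pairwise disjoint stays, each step lies in at most $\sigma$ hosts. Then $\sum|I|^2\le C\sigma p^5r^4\mathcal D$.*

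*Proof.* Fix $(\lambda,I)$. Among the subtrips with these data, select one whose stay ends first, and mark the last time of that stay. Remove all subtrips whose stays contain the mark, and repeat. The selected stays are pairwise disjoint.

The $m$ subtrips removed at one mark belong to distinct workers, all of which are in $I$ at that time. They contribute at most $4r^2m\lambda^2$. By Lemma 5, this is at most $Cr^2p^3\sum_t\int_{A_t(J,\lambda)}u_t$, summed over the selected host.

It remains to count how often a pair $(t,\theta)$ is charged. For fixed $(\lambda,I)$, it is charged at most $\sigma$ times. For fixed $\lambda$, at most $Cr^2$ intervals $I$ have $\theta\in J$.

All intervals $J$ that charge $(t,\theta)$ contain $\theta$, so two of them cover their union. Each of the two holds at most $p$ values at time $t-1$ and at most $p$ at time $t$. There are thus at most $4p$ witness values, each compatible with at most $1+\log_2(8p)$ scales. The total multiplicity is at most $C\sigma r^2p^2$, and (3) finishes the proof. ∎

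### 4.4 Proof of Proposition 4

For a trip with interval $J_0$, choose $\lambda\in2^{\mathbb Z}$ with $|J_0|/(2r)<\lambda\le|J_0|/r$. The *core* of an open interval $J'\subseteq J_0$ is the largest open interval with endpoints in $\lambda\mathbb Z$ whose open $\lambda$-neighborhood lies in $J'$. It may be empty, and its length is at least $|J'|-4\lambda$.

**Unlimited Duration.** Take $r=10p^2$, and pass to the subtrip on the core $I$ of $J_0$. Assign it to the first of the following cases that applies.

1. Its duration is one. These subtrips have $\sum|I|^2\le\mathcal D$.
2. Some open interval $G\subseteq J_0$ of length $\lambda$ is occupied at every time of the subtrip. Then $I\setminus\overline G$ has at most two components, of total length at least $(1-5/r)|J_0|$. Their squared lengths sum to at least $\frac12(1-5/r)^2|J_0|^2$, and the subtrips on them have crowding at most $p-1$.
3. Otherwise, the subtrip is exposed, with its own time interval as host. If this host contains step $t$, the stay contains $t-1$ or $t$. So Lemma 6 applies with $\sigma=2$.

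Adding the three cases gives
$$\Big(1-\frac1{2p^2}\Big)^2K(p)\le1+2K(p-1)+Cp^{13}.$$
Both $\prod_p(1-1/(2p^2))^{-2}$ and $\sum_pp^{13}2^{-p}$ are finite. Hence $K(p)\le C2^p$.

**Limited Duration.** Take $r=18p$ and $1\le\sigma\le T$. For each trip, choose a maximal family of disjoint open subintervals of $J_0$ of length $\lambda$ that are occupied throughout the trip. There are at most $p$ of them.

Deleting their closures leaves at most $p+1$ components. By maximality, each is $(p,\lambda)$-cleared during the trip. Their cores $I$ have total length at least $|J_0|-9p\lambda\ge|J_0|/2$, so $|J_0|^2\le8p\sum|I|^2$.

Pass to the subtrips on the nonempty cores. Those of duration at most $T/\sigma$ contribute at most $K(p,T/\sigma)\mathcal D$. The others are exposed, with the original time interval as host, and their stays contain more than $T/(2\sigma)$ times. All hosts containing a given step lie within $2T$ consecutive times. So Lemma 6 applies with multiplicity $4\sigma$. For an absolute constant $C_1\ge1$, we obtain
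$$K(p,T)\le8p\,\big[K(p,T/\sigma)+C_1\sigma p^9\big].$$

Induction on $k$, starting from $K(p,1)\le1$ and using $\sigma=(16p)^k$, gives
$$K\big(p,(16p)^{k(k+1)/2}\big)\le C_1p^9(16p)^{k+1}.$$
Taking $k=\lceil\sqrt{2\ln T/\ln(16p)}\rceil$ completes the proof. ∎

### 4.5 Restoring the Gradients

Fix one coordinate of one stage, and let $X(t)\in\mathbb R^N$ list its values after $t$ groups. Then
$$X(t)=W_t\big(X(t-1)-e_t\big),$$
where $W_t$ averages the $t$-th group and $e_t$ lists the updates of its members.

By Assumption 1, every worker occurs in any $P$ consecutive groups. Each term that this coordinate contributes to $V$ therefore has the form $(X_i(t)-X_i(s))^2$ with $0<t-s\le MP$. Here $s$ and $t$ are the times at which the two versions were created. Assign the term to the time block $[\ell MP,(\ell+2)MP]$ with $\ell=\lfloor s/(MP)\rfloor$, truncated at the end of the run. Every step lies in at most two blocks.

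Fix a block, and let $V_\ell$ be the sum of its terms. Let $D_\ell$ and $E_\ell$ be the contributions of its steps to $D$ and $E$. Put $\xi=\sum_t\|e_t\|$ over the block, so that $\xi^2\le2MPE_\ell$.

Write $X=Y+Z$, where $Y$ equals $X$ at the start of the block and then follows $Y(t)=W_tY(t-1)$. Workers with the same most recent group, or with no group yet, have the same $Y$-value. So **$Y$ is an averaging process with at most $P$ distinct values at each time**.

The norm of $Z(t)$ is at most the sum of the norms of the block's updates so far, and hence at most $\xi$. Moreover,
$$\|(\mathrm{Id}-W_t)Z(t-1)\|^2\le\|Z(t-1)\|^2-\|Z(t)\|^2+2\|Z(t-1)\|\|e_t\|+\|e_t\|^2 ,$$
and the right side sums to at most $\xi^2$. Since $W_tX(t)=X(t)$, we also have $\|(\mathrm{Id}-W_t)X(t-1)\|\le\|X(t)-X(t-1)\|$. The energy lost by $Y$ is therefore at most $2D_\ell+2\xi^2$.

Split the terms of $V_\ell$ by mini-batch index modulo $M$. Within each class, the nonzero increments of $Y$ form a disjoint family of trips. With $K=K(P,MP)$, this gives
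$$\sum(Y_i(t)-Y_i(s))^2\le MK(2D_\ell+2\xi^2).$$
Each pair $(i,t)$ with $t>0$ ends at most one term and starts at most one, and $Z$ vanishes at the start of the block. Thus
$$\sum(Z_i(t)-Z_i(s))^2\le4\sum_t\|Z(t)\|^2\le8MP\xi^2 .$$

Put $K'=K+4P$. The two estimates give $V_\ell\le4MKD_\ell+4MK'\xi^2$. Summing over blocks, coordinates and stages yields
$$V\le8MK'D+4M^2K'^2E,\qquad\text{so}\qquad\sqrt{VE}\le\tfrac12D+6MK'E .$$
Proposition 4 now gives (2), and Theorem 1 follows. ∎

## 5 DIVERGENT SCHEDULES

Put $a=\gamma L$ and take the loss $Lx^2/2$ in one first-stage coordinate, initialized at $1$. The local update is $x_n-ax_{n-M+1}$.

All stages use the same groups. Executing each group at stages $M,\ldots,1$ before the next group respects the 1F1B dependencies, so there is no deadlock and every prefix is a run. To show that $a$ is unsafe, it suffices to find an infinite schedule with infinite total loss.

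### 5.1 Two Simple Schedules

**One Pipeline.** For $N=1$ we have $\sum_{n\ge0}x_{n-M+1}t^n=1/(1-t+at^M)$. By the Levin–May theorem of Section 2.1, $x_n$ does not tend to zero when $a\ge2\sin\frac\pi{4M-2}$. This bound is at most $\pi/M$, which proves Theorem 2(1).

**A Round-robin Tournament.** Take $N=M$ and index the pipelines modulo $M$. Pipeline $0$ first makes one update alone. In round $n\ge1$, pipeline $i$ is paired with $n-i$, or is alone if the two coincide.

Two consecutive rounds connect every $i$ to $i+1$ and consist of $M+1$ groups. A single round has at most $M/2+1$ groups. Hence Assumption 1 holds for $P\ge2M$.

Let $X_n$ be the vector of values after round $n$. Thus $X_0=(1-a,1,\ldots,1)$, and we set $X_n=(1,\ldots,1)$ for $n<0$. Put $\zeta=\exp(\pi\sqrt{-1}/M)$ and $Z_n=\sum_iX_{n,i}\zeta^{2i-n}$. Partners in round $n$ have conjugate coefficients, so
$$Z_n=\operatorname{Re}\big(\zeta^{-1}Z_{n-1}-a\zeta^{-M}Z_{n-M}\big)=\cos(\pi/M)\,Z_{n-1}+aZ_{n-M},$$
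with $Z_0=-a$ and $Z_n=0$ for $n<0$.

If $a>1-\cos(\pi/M)$, the generating function of $Z_n$ has a pole in $(0,1)$, so the values are unbounded. Since $1-\cos(\pi/M)\le\pi^2/(2M^2)$, Theorem 2(2) follows.

### 5.2 A Recursive Heat Exchanger

We first ignore gradients. A *cup* is a set of workers with a common value. Its *mass* is its size in suitable units, and its *heat* is its mass times its value. A *pour* moves workers from one cup to another and averages the receiving cup. With one spare cup, three pours swap equal masses between two cups.

Some workers are designated as interchangeable *ballast*, and the others are *cargo*. All masses and values in this subsection are rational. Fix $k\ge1$ and $b\ge2$, and put
$$q_h=2+\frac hk,\qquad n_h=64k^2b^{h+1},\qquad T_0=3,\qquad T_h=2bn_hT_{h-1}.$$

**Lemma 7.** *Let $0\le h\le k$. Suppose cups $A$ and $B$ have values within $(k-h)/(4k)$ of $z$ and $z+b^h$, respectively. Suppose each holds ballast of mass at least $16k\mu$, and $A$ holds a cargo set $\alpha$ of mass $\mu$. Then at most $T_h$ pours can*

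- *move $\alpha$ to $B$ and a net ballast mass $\mu$ to $A$, without moving other cargo, and*
- *transfer heat exactly $q_h\mu$ from $B$ to $A$.*

*The pours use $h(b-1)+1$ spare cups, which are empty before and after.*

*Proof.* For $h=0$, the difference $d$ between the two values lies in $[1/2,3/2]$. Swap the mass $2\mu/d\in[\mu,4\mu]$, taking $\alpha$ and ballast from $A$, and only ballast from $B$.

For $h\ge1$, put $\mu'=\mu/n_h$ and proceed in three steps.

*Step A: Set-up.* Mix ballast from $A$ and $B$ to fill cups $C_1,\ldots,C_{b-1}$, where $C_j$ has mass $32k\mu'$ and value exactly $z+jb^{h-1}$. The total mass borrowed is at most $\mu/(2kb^h)$. Write $C_0=A$ and $C_b=B$.

*Step B: Transport.* Divide $\alpha$ into $n_h$ pieces of mass $\mu'$. Move the pieces to $B$ one at a time, applying the level-$(h-1)$ procedure to $(C_0,C_1),\ldots,(C_{b-1},C_b)$ in order. We check that its hypotheses hold at every call.

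An intermediate cup loses heat $q_{h-1}\mu'\le3\mu'$ when a piece enters, and regains exactly that heat when the piece leaves. Between calls, its value is therefore within $3/(32k)$ of its initial value, and its ballast is at least $(32k-1)\mu'$.

The cups $A$ and $B$ have mass at least $(16k-1)\mu$, and their heats change by at most $3\mu$ in this step. Their values thus move by at most $1/(4k)$. Their ballast stays at least $(16k-2)\mu\ge16k\mu'$.

*Step C: Clean-up.* Empty each intermediate cup, returning to $A$ and $B$ the masses they lent to it. The heat of $A$ has now increased by $q_{h-1}\mu$, plus a term in $[0,\mu/(2k)]$ from the borrowing. The values of $A$ and $B$ still differ by at least one. Swapping a ballast mass of at most $\mu$ therefore raises the total transfer to exactly $q_h\mu$.

The number of pours is at most $bn_hT_{h-1}+4(b-1)+3\le T_h$. ∎

**Full Exchange.** A fixed list of pours commutes with affine changes of the values. Let $A$ and $B$ each have mass one, with arbitrary values. The level-$k$ procedure can then carry cargo of mass $\mu$ in either direction. It preserves the mean of the two values and multiplies their difference by $1-6\mu/b^k$.

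Let $\phi$ be a small rational absolute constant, to be fixed below, and give each cup ballast of mass $\phi$. Put $n=\lceil17k/\phi\rceil$ and $\mu=(1-\phi)/n$. Perform $n$ carries in each direction, alternately, so that the two cargoes are exchanged completely. Between carries, the ballast in each cup is at least $\phi-\mu\ge16k\mu$.

This *exchange* takes $T=2nT_k$ pours at most, and multiplies the difference of the values by a factor
$$\rho\in[\,1-12/b^k,\ 1\,]. \tag{4}$$
Since $T_k=3(128k^2)^kb^{k(k+5)/2}$, the hypothesis of Theorem 2(3), with $C$ large enough, ensures that $PT\le\phi M$. The exchange uses $k(b-1)+3\le P$ cups.

### 5.3 Sync-graph Enforcement

Scale all masses to integers, and add one more worker, the *messenger*. The cups take turns in a fixed cyclic order that begins with $A,B$. One cycle is a *round*, and each round performs at most one pour, at the turn of the receiving cup. At a cup's turn, its members and the messenger form a group. The turns of empty cups are skipped.

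Within any $P$ consecutive turns, each worker either is poured or sees its own cup take a turn. Any $P$ consecutive groups therefore cover all workers. They also share the messenger, so Assumption 1 holds.

A *period* consists of one exchange followed by $M$ *quiet rounds* without pours. A quiet round has just two groups, for $A$ and $B$.

### 5.4 Exponential Growth

We now restore the gradients and prove Theorem 2(3). By Theorem 2(1), we may assume that $b^k$ exceeds a large absolute constant. Put
$$\epsilon=48/b^k\le1/20,\qquad a=\epsilon/M .$$
Scale the masses so that every nonempty cup always has at least $1/(a\phi)$ members. All constants in $O(\cdot)$ below are absolute and independent of $\phi$.

At the start of a period, write the values of $A$ and $B$ as $v-g$ and $v+g$. Call the state *good* if:

- $g>0$ and $|v|\le2g$;
- the last $M$ versions of each member of $A$ or $B$ are within $20\epsilon g$ of its current value;
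- the messenger's last $M$ values are among those versions.

**One Period.** In a good state, all these versions have absolute value at most $4g$. A period contains at most $PT+2M\le3M$ groups. So all values during it have absolute value at most $4g(1+a)^{3M}\le5g$. In each group, the gradients shift the mean by at most $5ag$, and the messenger shifts it by $O(a\phi g)$.

The exchange contains at most $\phi M$ groups, and averaging is nonexpansive in the maximum norm. It therefore leaves $A$ and $B$ with the values $v\mp\rho g+O(\phi\epsilon g)$.

In all but at most $2\phi M$ of the quiet rounds, each cargo worker evaluates its gradient at one of the last $M$ versions it held before the exchange. That version is $v-g+O(\epsilon g)$ for the cargo now in $B$, and $v+g+O(\epsilon g)$ for the cargo now in $A$. The ballast, the messenger and the remaining rounds contribute $O(\phi\epsilon g)$ in total. The period thus ends with
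$$v'=(1-\epsilon)v+O\big(\epsilon(\phi+\epsilon)g\big),\qquad g'=(\rho+\epsilon)g+O\big(\epsilon(\phi+\epsilon)g\big).$$

Fix $\phi$ small and assume $b^k$ large, so that both errors are at most $\epsilon g/4$ and the messenger's shift is at most $ag$. By (4), $\rho\ge1-\epsilon/4$. Hence
$$g'\ge(1+\epsilon/2)g,\qquad|v'|\le2g'.$$
Each quiet round moves a cup by at most $6ag$, so its last $M$ values are within $6\epsilon g$ of the final one. The messenger's last $M$ values are among these. The new state is therefore good.

**Reaching a Good State.** Start from equal replicas and repeat the three turns $A,A,B$. This is compatible with Assumption 1, including at the transition to the first period, because $P\ge4$.

Without the messenger, each cup follows $y_{n+1}=y_n-ay_{n-M+1}$, with $y_n=1$ for $n\le0$. Since $(1-2a)^{-M}\le1+4\epsilon\le2$, induction gives
$$(1-2a)y_n\le y_{n+1}\le(1-a)y_n\qquad(n\ge0).$$
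After $t$ repetitions, $A$ has value $y_{2t}$ and $B$ has value $y_t$. Choose $t\ge M$ with $y_{2t}\le y_t/5$. Then $g\ge0.4y_t$ and $|v|\le1.5g$. The last $M$ versions of each cup are within $4\epsilon y_t\le10\epsilon g$ of its current value.

Over this finite prefix, the messenger's influence tends to zero as the masses are scaled up. For large enough $N$, the state is therefore good.

Repeating periods now makes $g$ grow geometrically. So $a=48/(Mb^k)$ is unsafe, and $\Gamma\ge b^k/48$. This completes the proof of Theorem 2. ∎

## 6 CONCLUSIONS

The sync-graph principle limits the number of distinct models in a stage, and thereby limits how far averaging can separate weights from their pending gradients. For weight-stashed SGD on smooth convex losses with a common minimizer, this yields a stability guarantee that is independent of the cluster size. The guarantee is tight up to constants for very deep pipelines and for $P\ge2M$. It has the correct leading exponent when $\ln\ln M\ll\ln P\ll\ln M$.

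These are worst-case results. The recursive schedule needs very many replicas and very deep pipelines, and we do not claim that ordinary straggler patterns produce it. Outside the three regimes, for example when $P=M^\alpha$ with $0<\alpha<1$, our upper and lower bounds need not match.
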